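\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\pos}{\operatorname{pos}}
\renewcommand{\neg}{\operatorname{neg}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{$H$ matrix stability for power systems by Gram--Schmidt orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ginzburg-Ganz, Levron, Belikov and Weiss recently showed that, for a lossless power system with locally constant power loads and positive definite inertia and damping matrices, the unstable eigenvalues of the Jacobian $A$ are as many as the negative eigenvalues of the synchronizing power matrix $H$, provided that $H$ is invertible. They also showed that $A$ has no nonzero imaginary eigenvalue, and that $A$ is singular exactly when $H$ is. Here all of these statements are obtained from one short induction. A basis in which $A$ is triangular is orthogonalized with respect to the energy of the linearized system. The real part of each eigenvalue then has the sign opposite to the energy of its basis vector. The proof uses no trajectories, spectral subspaces or continuity of eigenvalues, and it needs no preliminary study of the imaginary axis. It also gives the full eigenvalue count when the symmetric matrix $H$ is singular.
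\end{abstract}

\noindent\textbf{Keywords:} Gram--Schmidt process, $H$ matrix, inertia theorem, small-signal stability, swing equation.

\section*{Notations}
\begin{tabular}{@{}l@{\ --\ }l}
$G$ & number of generators; $n=2G-1$ is the number of states\\
$M,\ D$ & inertia and damping matrices, of size $G\times G$\\
$U$ & matrix that forms differences relative to generator 1\\
$H$ & synchronizing power matrix, of size $(G-1)\times(G-1)$\\
$A$ & Jacobian of the dynamics at an equilibrium\\
$E$ & energy matrix $\operatorname{diag}(M,H)$\\
$\sigma(A)$ & spectrum of $A$
\end{tabular}

\section{Introduction}

Whether an operating point of a power grid survives small disturbances is decided, outside of borderline cases, by the spectrum of a non-symmetric Jacobian $A$. For lossless networks of swing equations, the $H$ matrix criterion replaces this spectral problem by a definiteness test on a symmetric matrix of about half the size \cite[Chapter~12]{MBB}. Ginzburg-Ganz, Levron, Belikov and Weiss \cite{GLBW} extended the criterion to locally constant power loads at arbitrary buses. Their main theorem, \cite[Theorem~2]{GLBW}, also counts the unstable eigenvalues of $A$ when $H$ is invertible.

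Counts of this kind have a long history. In mechanics they go by the name of the Kelvin--Tait--Chetaev theorem \cite{Zajac}, and in matrix theory they are called inertia theorems \cite{Taussky,OS,CS,Chen,Wimmer}. For coupled oscillators and grids, see \cite{DB,GS}. The usual proofs, including the one in \cite{GLBW}, have two stages. The first determines which eigenvalues can lie on the imaginary axis. The second counts the eigenvalues on either side of it, by following trajectories or by deforming the matrix.

\textbf{The main result} of this paper is a proof with a single stage. It rests on the observation that the Gram--Schmidt process preserves triangular form. When the process is run with the (possibly indefinite) energy in place of an inner product, it attaches a real number to each eigenvalue of $A$, and the energy balance shows that the two have opposite signs. The eigenvalues are thus dealt with one at a time, whether they are stable, unstable, zero or repeated.

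For symmetric $H$ and positive definite $M$ and $D$, the contributions are the following:
\begin{enumerate}
\item All four claims of \cite[Theorem~2]{GLBW} are derived from one induction. The only results quoted are the existence of a triangular form and Sylvester's law of inertia.
\item The same induction removes the assumption that $H$ is invertible from the count, and gives the algebraic multiplicity of the eigenvalue $0$.
\end{enumerate}

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:general} relaxes the assumption on the damping. Section~\ref{sec:compare} compares the proof with earlier ones and credits the ideas it uses. Section~\ref{sec:case} works through an example.

\section{Problem formulation}\label{sec:problem}

The model is that of \cite{GLBW}. The network has $N$ buses, of which the first $G$ carry generators and the others carry loads. Bus $i$ has voltage amplitude $V_i>0$, phase $\delta_i$ and injected powers $P_i,Q_i$, with $\delta_1=0$. Write $\delta=[\delta_2,\ldots,\delta_G]^\top$ and $P=[P_1,\ldots,P_G]^\top$, and let $\omega\in\mathbb R^G$ collect the frequency deviations. The dynamics are
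\begin{equation}\label{eq:swing}
 M\dot\omega+D\omega=P_{ref}-P(\delta),\qquad \dot\delta=U\omega,\qquad
 U=\begin{bmatrix}-\mathbf 1&I_{G-1}\end{bmatrix},
\end{equation}
where $\mathbf 1$ is a column of ones, and $M,D$ are real symmetric positive definite matrices. Note that $U^\top$ is injective. At the equilibrium $x^*$ under study, the following is assumed:
\begin{itemize}
\item The admittance matrix is $jB$, with $B$ real and symmetric.
\item The amplitudes $V_1,\ldots,V_G$ are fixed, and near $x^*$ the remaining bus voltages are continuously differentiable functions of $\delta$.
\item The active and reactive powers of the loads have zero derivative with respect to $\delta$ at $x^*$.
\end{itemize}

Let $H=[\partial P_i/\partial\delta_k]_{i,k=2}^G$ at $x^*$. The active powers of all the buses sum to zero, and those of the loads are stationary. Hence $\partial P/\partial\delta=U^\top H$, and the Jacobian of \eqref{eq:swing} is
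\begin{equation}\label{eq:A}
 A=\begin{bmatrix}-M^{-1}D&-M^{-1}U^\top H\\ U&0\end{bmatrix}.
\end{equation}

The main theorem takes the symmetry of $H$ as a hypothesis, so its proof does not depend on the next result, which is \cite[Theorem~1]{GLBW}. A proof is included to keep the application to \eqref{eq:swing} self-contained. It uses the standard network potential; see, for instance, \cite{TAV}.

\begin{theorem}\label{th:sym}
Under the assumptions above, $H$ is symmetric.
\end{theorem}

\noindent\textit{Proof.} Put $\rho_i=\ln V_i$ and $z=[\delta_1,\ldots,\delta_N,\rho_1,\ldots,\rho_N]^\top$. The power flow equations say that $P_i=\partial W/\partial\delta_i$ and $Q_i=\partial W/\partial\rho_i$, where
\[
 W(z)=-\tfrac12\sum_{i,k=1}^N B_{ik}\,e^{\rho_i+\rho_k}\cos(\delta_i-\delta_k).
\]
At $x^*$, let $J$ be the Hessian of $W$ and let $T=\partial z/\partial\delta$. Then $JT$ is the derivative of all the bus powers with respect to $\delta$, so its load rows vanish. The rows of $T$ for $\delta_1,\rho_1,\ldots,\rho_G$ vanish, and its rows for $\delta_2,\ldots,\delta_G$ form the identity matrix. Therefore $T^\top JT=H$, and this matrix is symmetric.\hfill$\blacksquare$

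\section{The main result}\label{sec:main}

\textbf{Notation and terminology.} The inner product $\langle a,b\rangle=\sum_i a_i\overline{b_i}$ is linear in its first argument. For a square matrix $X$, $\pos(X)$ and $\neg(X)$ are the numbers of eigenvalues with positive and with negative real part, counted with algebraic multiplicity. The matrix is \emph{stable} if all its eigenvalues have negative real part. Two textbook facts are used \cite[Theorems 2.3.1 and 4.5.8]{HJ}:
\begin{itemize}
\item \emph{Triangular form.} Every complex square matrix is upper triangular in some basis. The diagonal then lists its eigenvalues with their algebraic multiplicities.
\item \emph{Sylvester's law.} If $E$ is Hermitian, $X$ is invertible and $X^*EX$ is diagonal, then this diagonal has $\pos(E)$ positive entries, $\neg(E)$ negative entries and $\dim\Ker E$ zeros.
\end{itemize}

\begin{theorem}\label{th:main}
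Let $G\geq1$, let $M,D$ be real symmetric positive definite, let $H$ be real symmetric, and let $A$ be given by \eqref{eq:A}. Then
\begin{equation}\label{eq:count}
 \pos(A)=\neg(H),\qquad \neg(A)=\pos(H)+G,
\end{equation}
and the remaining $\dim\Ker H$ eigenvalues of $A$ are equal to $0$.
\end{theorem}

\noindent\textbf{Remarks concerning the theorem:}
\begin{itemize}
\item The four claims of \cite[Theorem~2]{GLBW} are special cases:
\begin{enumerate}
\item[1)] For $G=1$, $A$ is stable (here $H$ is empty and $\neg(A)=1=n$).
\item[2)] If $0\notin\sigma(H)$, then \eqref{eq:count} holds.
\item[3)] The only possible eigenvalue of $A$ on the imaginary axis is $0$.
\item[4)] $0\in\sigma(A)$ if and only if $0\in\sigma(H)$.
\end{enumerate}
\item By Lyapunov's indirect method \cite[Theorem~4.7]{Khalil}, $x^*$ is asymptotically stable if $H$ is positive definite. It is unstable if $H$ has a negative eigenvalue, whatever the rank of $H$.
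\end{itemize}

\noindent\textit{Proof.} Let $E=\operatorname{diag}(M,H)$, and use the Hermitian form $[x,y]=\langle Ex,y\rangle$ to define orthogonality on $\mathbb C^n$. For $x=\sbm{v\\ w}$ with $v\in\mathbb C^G$,
\begin{equation}\label{eq:balance}
 [Ax,x]=-\langle Dv,v\rangle+\langle Uv,Hw\rangle-\langle Hw,Uv\rangle,
 \quad\text{so}\quad \Re[Ax,x]=-\langle Dv,v\rangle .
\end{equation}
If $v=0$, then $Ax=\sbm{-M^{-1}U^\top Hw\\ 0}$, and hence
\begin{equation}\label{eq:rest}
 [Ax,x]=0,\qquad [A^2x,x]=-\langle M^{-1}U^\top Hw,\,U^\top Hw\rangle .
\end{equation}

Take a basis $b_1,\ldots,b_n$ in which $A$ is upper triangular, with diagonal $\lambda_1,\ldots,\lambda_n$. Let $S_k$ be the span of $b_1,\ldots,b_k$, with $S_0=\{0\}$. Apply the Gram--Schmidt process:
\[
 x_k=b_k-\sum_{i<k,\ p_i\neq0}\frac{[b_k,x_i]}{p_i}\,x_i,\qquad p_k=[x_k,x_k]\in\mathbb R .
\]
Then $x_1,\ldots,x_k$ is again a basis of $S_k$, and $Ax_k\in\lambda_kx_k+S_{k-1}$. It is shown by induction on $k$ that $x_k$ is orthogonal to $S_{k-1}$ and that
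\begin{equation}\label{eq:sign}
 \text{either}\quad p_k\Re\lambda_k<0,\qquad\text{or}\quad Ex_k=0\ \text{ and }\ \lambda_k=0 .
\end{equation}

Assume this for all $i<k$. If $p_i\neq0$, then $x_k$ is orthogonal to $x_i$ by construction. If $p_i=0$, this holds because $Ex_i=0$. So $x_k$ is orthogonal to the $A$-invariant subspace $S_{k-1}$, which gives
\[
 [Ax_k,x_k]=\lambda_kp_k,\qquad [A^2x_k,x_k]=\lambda_k^2p_k .
\]
Write $x_k=\sbm{v\\ w}$. If $v\neq0$, then $p_k\Re\lambda_k<0$ by \eqref{eq:balance}. If $v=0$, then $\lambda_kp_k=0$ by \eqref{eq:rest}. Hence $\lambda_k^2p_k=0$ too, and \eqref{eq:rest} forces $U^\top Hw=0$, that is, $Hw=0$. Thus $Ex_k=0$ and $Ax_k=0$, and $\lambda_k=0$ since $x_k\notin S_{k-1}$. This proves \eqref{eq:sign}.

By Sylvester's law, $\neg(H)$ of the numbers $p_k$ are negative, $\pos(H)+G$ are positive and $\dim\Ker H$ are zero. By \eqref{eq:sign}, the corresponding $\lambda_k$ have positive real part, have negative real part and are zero, respectively.\hfill$\blacksquare$

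\section{Generalization to non-symmetric damping}\label{sec:general}

The proof uses very little about $D$ and $U$. In particular, gyroscopic terms may be added to the damping.

\begin{proposition}
Let $M$ be real symmetric positive definite of size $G$, and let $H$ be real symmetric of size $r$. Let $U$ be any real $r\times G$ matrix of rank $r$, and let $D$ be any real matrix with $D+D^\top$ positive definite. Then the conclusion of Theorem~\ref{th:main} holds for the matrix \eqref{eq:A}.
\end{proposition}

\noindent\textit{Proof.} The second formula in \eqref{eq:balance} becomes $\Re[Ax,x]=-\frac12\langle(D+D^\top)v,v\rangle$, which is still negative for $v\neq0$. The matrix $U^\top$ is still injective. The rest of the proof is unchanged, with $n=G+r$.\hfill$\blacksquare$

\medskip
The symmetry of $H$ is used throughout. No claim is made about lossy networks or general voltage-dependent loads, for which it can fail.

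\section{Comparison to related previous results}\label{sec:compare}

The proof is compared with three earlier approaches:
\begin{itemize}
\item the proof of Ginzburg-Ganz, Levron, Belikov and Weiss \cite{GLBW};
\item the inertia theorems of Chen \cite{Chen} and Wimmer \cite{Wimmer};
\item deformation arguments, as in Ostrowski and Schneider \cite{OS} and D\"orfler and Bullo \cite{DB}.
\end{itemize}

Consider first \textbf{the proof in \cite{GLBW}}. The matrix $E$ and the energy balance \eqref{eq:balance} are taken from there, where they appear as a Lyapunov equation. That proof consists of four arguments:
\begin{enumerate}
\item[(a)] Claim 3) is obtained by reducing the eigenvalue problem to a quadratic equation.
\item[(b)] Claim 4) is obtained by a separate computation of the kernel of $A$.
\item[(c)] The energy is followed along $e^{At}x_0$ and along $e^{-At}x_0$. This bounds the dimensions of the stable and unstable subspaces, once these are identified with sums of generalized eigenspaces.
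\item[(d)] For invertible $H$, (a) and (b) are used to turn the two bounds into equalities.
\end{enumerate}
The alternative \eqref{eq:sign} replaces all four. Claims 3) and 4) are now consequences of the count instead of prerequisites for it. No differential equation is solved and no limit is taken, and the conclusion is stronger.

Next, consider \textbf{the general inertia theorems}, which extend the results of Taussky \cite{Taussky} and of Ostrowski and Schneider \cite{OS}. The Chen--Wimmer theorem states that if $E$ is Hermitian, $A^*E+EA=-R$ with $R$ positive semidefinite, and $(R,A)$ is observable, then $A$ has no eigenvalue on the imaginary axis, $\pos(A)=\neg(E)$ and $\neg(A)=\pos(E)$. Here $R=\operatorname{diag}(2D,0)$, and observability holds exactly when $H$ is invertible. So claim 2) can be deduced from that theorem, but the counting is then done inside the quoted result. The singular case can be reduced to it by passing to the quotient by $\Ker E$; see also \cite{CS} for the semidefinite theory. Accordingly, it is the proof of Theorem~\ref{th:main} that is offered as the contribution, and the count itself should be regarded as classical.

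Finally, consider \textbf{deformation arguments}. In the present setting, one can join $A$ to $-E$ by a segment, show that no matrix on the segment has an eigenvalue on the imaginary axis, and appeal to the continuity of the roots of a polynomial. In the same spirit, \cite[Theorem~5.1]{DB} relates second-order oscillator networks to gradient systems. This route is also short when $H$ is invertible, but it keeps both stages, and the first has to be carried out for a whole family of matrices. For singular $H$, the multiplicity of $0$ must in addition be controlled along the path. The proof above involves one matrix and finitely many algebraic steps.

Combining a triangular form of $A$ with elimination in the Hermitian matrix of a Lyapunov equation is itself an established idea. It underlies Hammarling's method \cite{Hammarling} and the generalized Schur algorithm \cite{KS}. When the dissipation is strictly positive on every nonzero state, no pivot $p_k$ can vanish, and the resulting argument may well be folklore. In \eqref{eq:swing} the dissipation vanishes whenever $v=0$, so a vanishing pivot could in principle stop the process. The step that resolves this is \eqref{eq:rest}: a vector $x_k$ with zero pivot lies in $\Ker E$, and so it is already orthogonal to everything. No earlier proof organized in this way is known to the author.

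\section{Case study: Two generators}\label{sec:case}

Let $G=2$, $M=D=I$ and $H=h\in\mathbb R$. Then
\[
 A=\begin{bmatrix}-1&0&h\\0&-1&-h\\-1&1&0\end{bmatrix},\qquad
 \det(sI-A)=(s+1)(s^2+s+2h).
\]
In every case one may take $x_1=[1,1,0]^\top$, with $\lambda_1=-1$ and $p_1=2$. Table~\ref{tab:example} completes the orthogonal triangularizing basis for three values of $h$. They give an unstable eigenvalue, a zero eigenvalue and a nontrivial Jordan block, respectively. In each row, $\lambda_k$ and $p_k$ have opposite signs or vanish together, as \eqref{eq:sign} requires.

\begin{table}[ht]
\centering
\caption{Eigenvalues and energies for two generators}\label{tab:example}
\medskip
\begin{tabular}{ccccccc}
\toprule
$h$ & $x_2^\top$ & $\lambda_2$ & $p_2$ & $x_3^\top$ & $\lambda_3$ & $p_3$\\
\midrule
$-1$ & $[-1,1,2]$ & $1$ & $-2$ & $[1,-1,-1]$ & $-2$ & $1$\\
$0$ & $[0,0,1]$ & $0$ & $0$ & $[1,-1,0]$ & $-1$ & $2$\\
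$1/8$ & $[1,-1,4]$ & $-1/2$ & $4$ & $[1,-1,-4]$ & $-1/2$ & $4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusions}

For symmetric $H$ and positive definite $M$ and $D$, the generalized $H$ matrix criterion follows from one orthogonalization. In the resulting basis, every eigenvalue of the Jacobian satisfies the scalar energy balance
\[
 p_k\Re\lambda_k=-\langle Dv_k,v_k\rangle,
\]
where $v_k$ is the frequency part of $x_k$. Since damping removes energy, a direction of positive energy belongs to a decaying mode, and a direction of negative energy belongs to a growing one. If $H$ is positive semidefinite and singular, the theorem still gives the full count for $A$, but the stability of the nonlinear system is then not decided by its linearization.

\end{document}
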